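\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Anc}{Anc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\CT}{CT}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{On eventual nonnegativity for matrices of Laurent polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matrix of Laurent polynomials is called nonnegative when all its coefficients are. Given a nonnegative square matrix $B$, of any order and in any number of variables, we characterize the vectors $v$ such that $vB^m$ is nonnegative for some $m$. Neither irreducibility nor aperiodicity is assumed, and for order one the result is Handelman's eventual positivity theorem. The conditions involve Perron vectors and inverses of infinite M-type matrices. We deduce which power nonnegative matrices of Laurent polynomials are eventually nonnegative. For rational coefficients and at most two variables we prove that the criterion is decidable. In $d$ variables we show that deciding it is at least as hard as finding the sign of the integral, over the $d$-torus, of a rational function with no poles there.
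\end{abstract}

\maketitle

\section{Introduction}
A square matrix is \emph{power nonnegative} when one of its positive integer powers is nonnegative, and \emph{eventually nonnegative} \cite{Fr} when all the large ones are. Tudisco, Cardinali and Di Fiore \cite{TCD} asked how much of Perron--Frobenius theory holds for the first class, and how the two classes are related. They gave answers when some nonnegative power is irreducible. For rational matrices both properties are now known to be decidable \cite{DOW}, even in polynomial time \cite{DC}, through conditions on eigenvalues and spectral projections.

We consider matrices whose entries are Laurent polynomials in $d$ variables, ordered coefficientwise. They represent the infinite banded matrices that are periodic under $\ZZ^d$. If $B=A^k$ is nonnegative, the other powers of $A$ have the form $A^jB^m$. So the relation between the two classes rests on the following question. \emph{Given a nonnegative matrix $B$ and a row vector $v$, when is $vB^m$ nonnegative for some $m$?}

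For matrices of order one the question goes back to P\'olya \cite{Po} and was settled by Handelman \cite{H85,H86}. For higher order, the vectors in question define the positive cone of Tuncel's dimension module of a Markov chain \cite{Tu}. Marcus and Tuncel \cite{MT93} met positivity problems of this kind in the study of finite equivalence. Handelman \cite{H09} studied the order structure of the module at length, with the most precise results under further hypotheses, such as noetherianity. To our knowledge no criterion valid for every $B$ has been given.

We prove such a criterion in Theorem \ref{main}. Its conditions are strict inequalities for explicit linear functionals, built from the Perron vectors of finitely many matrices extracted from $B$. In contrast with the constant case and with the case of order one, the values of these functionals can be transcendental for rational data. Nevertheless the criterion is decidable for rational coefficients and $d\le2$ (Theorem \ref{decide}). An algorithm for a larger $d$ would decide the vanishing of integrals of pole-free rational functions over the $d$-torus (Theorem \ref{hard}). This is a case of Problem 1 of Kontsevich and Zagier \cite{KZ} for which we know of no algorithm.

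In Section \ref{sec:cons} we determine which power nonnegative matrices are eventually nonnegative (Corollary \ref{relation}), and we characterize power nonnegativity within a special class (Corollary \ref{nilp}). We do not characterize the power nonnegativity of an arbitrary matrix with coefficients of both signs. For results on that problem in order one see \cite{DA,MS,TT}.

Two ingredients of the proof are borrowed. The passage to extreme harmonic functions is Handelman's method of traces on order ideals \cite{EHS,H85,H09}, and their identification follows the Choquet--Deny argument \cite{CD}. The main new difficulty is that, for matrices, entire regions of the support can cancel at arbitrarily late times. We handle it by choosing a minimal path of negative coefficients (Lemma \ref{minimal}), and by showing that such cancellations force one of the functionals to vanish.

\subsection{Notations and preliminaries}
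We write $x=(x_1,\dots,x_d)$ and $x^a=x_1^{a_1}\cdots x_d^{a_d}$. Unless otherwise stated, matrices are $n\times n$, $v$ is a row vector, and all entries lie in $\RR[x^{\pm1}]$. The inequalities $A\ge O$ and $v\ge0$ refer to all the coefficients of all the entries. The constant term of $f$ is $\CT(f)$, and $\rho(M)$ is the spectral radius of a numerical matrix $M$. Integrals over the unit torus $\TT^d$ are taken with respect to the normalized Haar measure. A subset of $\ZZ^k$ is \emph{semilinear} if it is a finite union of sets $p+\NN u_1+\dots+\NN u_l$, where $\NN=\{0,1,2,\dots\}$.

We use the Perron--Frobenius theorem, Tarski's decision procedure, and the convergent Puiseux expansion of semialgebraic functions of one variable \cite{BCR}. The other results we need are collected below. Only the first enters the proof of Theorem \ref{main}.

\begin{theorem}\label{known}\
\begin{enumerate}
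\item[1.] \cite{Pa,GS} Label the edges of a finite directed graph by vectors of $\ZZ^k$. The total labels of the walks between two given vertices form a computable semilinear set. Semilinear sets are effectively closed under intersection.
\item[2.] \cite{CF} If a random walk $S_N$ on $\ZZ^k$, $k\le2$, starts at $0$ and has steps of mean zero and finite variance, then $\sum_N\Pr(S_N=0)=\infty$.
\item[3.] \cite{Li,Ze} The coefficients of a rational power series form a holonomic array. Holonomic arrays are effectively closed under sums, pointwise products, and finitely supported summation over some of the indices. A holonomic sequence satisfies a linear recurrence with polynomial coefficients.
\item[4.] \cite{SOW} A \emph{$1$-period} is the integral of a rational differential on a curve over $\overline\QQ$, along a chain that avoids the poles and has algebraic boundary. There is an algorithm that computes all the $\overline\QQ$-linear relations among finitely many given $1$-periods.
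\end{enumerate}
\end{theorem}

\section{Nonnegative matrices of Laurent polynomials}
Power nonnegativity and eventual nonnegativity are defined for matrices of Laurent polynomials as for constant ones. The next example shows that algebraic conditions no longer suffice to describe them.

\begin{example}\label{gamma}
For $\theta\ge0$ let
\[
A_\theta=\begin{pmatrix}q&1-\theta+\theta q\\0&1\end{pmatrix},\qquad q=\tfrac18(x_1+x_1^{-1})(x_2+2x_2^{-1}).
\]
The eigenvalues do not depend on $\theta$. The numbers $c_j=\CT(q^j)$ vanish for odd $j$, and Gauss's evaluation of ${}_2F_1(\frac12,\frac12;1;\frac12)$ gives
\[
\theta_0:=\sum_{j\ge0}c_j=\sum_{j\ge0}\binom{2j}{j}^2 32^{-j}=\frac{\Gamma(1/4)^2}{2\pi^{3/2}}=1.18034\ldots
\]
Since $(A_\theta^m)_{12}=\sum_{j<m}q^j+\theta q^m-\theta$, we have $A_\theta^m\ge O$ if and only if $\sum_{j<m}c_j\ge\theta(1-c_m)$. For $\theta<\theta_0$ this holds when $m$ is large. On the other hand, for $m\ge1$ we have $c_m<1$, $c_{m+j}\ge c_mc_j$ and $c_{2m}>c_m^2$, so that $\sum_{j<m}c_j<\theta_0(1-c_m)$. Thus $A_\theta$ is power nonnegative exactly when $\theta<\theta_0$. The number $\theta_0$ is transcendental, because $\pi$ and $\Gamma(1/4)$ are algebraically independent \cite{Ch}.
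\end{example}

Fix $B\ge O$. Its graph $G$ has vertices $1,\dots,n$, and one edge $e$ from $i$ to $j$ for each nonzero term $bx^a$ of $B_{ij}$. This edge has \emph{weight} $b$ and \emph{displacement} $\delta_e=(a,1)\in\Lambda:=\ZZ^{d+1}$. Along a walk, weights multiply and displacements add. A \emph{cycle} is a closed walk with no repeated vertex. Strongly connected subgraphs are assumed to have at least one edge. For such a subgraph $H$, let $L_H$, $C_H$ and $Y_H$ be the group, the convex cone and the real vector space generated by the displacements of its cycles. The cone $C_H$ is rational, polyhedral and pointed.

The graph $G$ lifts to $X=\{1,\dots,n\}\times\Lambda$, the edge $e$ joining $(i,p)$ to $(j,p+\delta_e)$ with the same weight. We speak of \emph{walks} in $G$ and of \emph{paths} in $X$. The group $\Lambda$ acts on $X$ by translations, and the \emph{time} of $s=(i,(a,m))$ is $t(s)=m$. We write $s\preceq s'$ if a path, possibly of length zero, leads from $s$ to $s'$. Set
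\[
\Anc(E)=\{s\mid s\preceq s'\text{ for some }s'\in E\},
\]
and call $E$ \emph{hereditary} if $E=\Anc(E)$. If $b(s,s')$ is the weight of the edge from $s$ to $s'$, or zero when there is none, let $(Pf)(s)=\sum_{s'}b(s,s')f(s')$. A function $f$ is \emph{harmonic} if $Pf=f$.

\begin{definition}
A strongly connected subgraph $H$ is a \emph{core} if every closed walk of $G$ that passes through a vertex of $H$, and has displacement in $L_H$, uses only edges of $H$. A \emph{sheet} is a connected component, directions being ignored, of the lift of a core to $X$.
\end{definition}

There are finitely many cores and countably many sheets. A sheet of $H$ has the form
\[
K=\{(i,p)\mid i\text{ a vertex of }H,\ p\in p_i+L_H\}
\]
for suitable $p_i\in\Lambda$. We use on it the coordinate $y(i,p)=p-p_i\in L_H$. The projection of a path with both ends in $K$ can be completed, by a walk in $H$, to a closed walk with displacement in $L_H$. Therefore
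\begin{equation}\label{noreturn}
\text{a path with both ends in $K$ stays in $K$ and uses only edges of $H$.}
\end{equation}
In particular $\Anc(K)\setminus K$ is hereditary. We shall also use the fact that a bounded subset of $Y_H$ lies in both $q-C_H$ and $-q+C_H$, when $q$ is a large multiple of a point in the relative interior of $C_H$.

\begin{lemma}\label{walks}\
\begin{enumerate}
\item[(i)] Let $H$ be strongly connected and $z\in L_H$. If a walk in $H$, of displacement $p$, uses every edge of $H$ sufficiently often, then some walk in $H$ with the same ends uses every edge of $H$ and has displacement $p-z$.
\item[(ii)] If $K$ is a sheet of $H$, there is $q\in Y_H$ such that, for $s,s'\in K$,
\[
y(s')-y(s)\in q+C_H\ \Longrightarrow\ s\preceq s'\ \Longrightarrow\ y(s')-y(s)\in-q+C_H .
\]
\item[(iii)] Every infinite path $\gamma$ has a tail in a sheet $K$ with $\Anc(K)=\Anc(\gamma)$.
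\item[(iv)] The cores are the subgraphs obtained from the strong components of $G$ by repeating, zero or more times, the following operation: choose a face $F$ of $C_H$, form the union $H_F$ of the cycles of $H$ with displacement in $F$, and take a component of $H_F$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $z$ as the displacement of an integer combination of cycles, and subtract this combination from the vector that counts the edges of the walk. The entries remain positive and the balance at each vertex is unchanged. Euler's theorem gives the new walk.

(ii) Let $\tau_1,\dots,\tau_l$ be the displacements of the cycles of $H$, and put $S=\sum\NN\tau_j$. Taking integer parts of coefficients, we see that $C_H\cap L_H$ lies in the sum of $S$ and a finite subset of $L_H$. Hence $q_0+(C_H\cap L_H)\subset S$ for a large multiple $q_0$ of $\sum\tau_j$. For each pair of vertices $i,j$ fix a walk from $i$ to $j$ in $H$ that visits all its vertices. Its lifts to $K$ change $y$ by a fixed vector $y_{ij}$. Inserting cycles in it shows that $s\preceq s'$ whenever $s,s'$ lie over $i,j$ and $y(s')-y(s)\in y_{ij}+q_0+C_H$. Conversely, by \eqref{noreturn}, a path from $s$ to $s'$ projects to a walk in $H$, which splits into cycles and fewer than $n$ further edges. Any $q$ deep enough in $C_H$ now satisfies both implications.

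(iii) The edges that $\gamma$ uses infinitely often form a strongly connected graph $H_0$. Let $\tau$ be the displacement of a closed walk in $H_0$, based at a vertex $i_0$, that uses all of them. Let $H\supset H_0$ be the union of the closed walks of $G$ through $i_0$ with displacement in $\NN\tau$. By concatenation, one such walk $\sigma$ uses all the edges of $H$.

Suppose that a closed walk $\omega$ meets $H$ and has displacement $z\in L_H$. Apply (i) to a high power of $\sigma$ and splice $\omega$ into the result. We get a closed walk through $i_0$ with displacement in $\NN\tau$, so $\omega$ lies in $H$. Thus $H$ is a core.

Let $s_0$ be a point of $\gamma$ over $i_0$ after which only edges of $H_0$ occur. The sheet $K$ of $H$ through $s_0$ contains a tail of $\gamma$. Any $s\in K$ satisfies $s\preceq s_0+z$ for some $z\in L_H$. By (i), applied to a power of $\sigma$, we have $s_0+z\preceq s_0+N\tau$ for some $N$. By (i), applied in $H_0$ to a long segment of $\gamma$ starting at $s_0$, we have $s_0+N\tau\in\Anc(\gamma)$.

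(iv) The strong components are clearly cores. Let $H$ be a core. A cycle of $H_F$ can be subtracted from the sum of the cycles that define $H_F$, leaving a sum of cycles. As $F$ is a face, its displacement lies in $F$. If $H'$ is a component of $H_F$, a closed walk meeting $H'$ with displacement in $L_{H'}$ therefore lies in $H$ and has displacement in $C_H\cap\operatorname{span}F=F$. So it lies in $H'$, and $H'$ is a core.

Conversely, let $H'\subsetneq H$ be cores. If $C_{H'}$ met the relative interior of $C_H$, an element of $L_{H'}$ would be a combination of all the $\tau_j$ with positive integer coefficients. It would then be the displacement of a closed walk using every edge of $H$, which is impossible. Hence $H'\subset H_F$ for a proper face $F$, and we conclude by induction.
\end{proof}

By (iv) the cores are the iterated faces considered by Marcus and Tuncel \cite{MT91}.

For a core $H$, let $B_H$ be the matrix, indexed by the vertices of $H$, made of the terms of $B$ that correspond to edges of $H$. For $r\in(0,\infty)^d$ the numerical matrix $B_H(r)$ is nonnegative and irreducible. Let $\beta_H(r)$ be its Perron root and $\xi(r)$ its right Perron vector, with entries summing to one. For a sheet $K$ of $H$ define
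\[
\phi_{K,r}(i,(a,m))=r^a\,\beta_H(r)^{-m}\,\xi_i(r)\quad\text{on }K,\qquad\phi_{K,r}=0\quad\text{off }K .
\]
By \eqref{noreturn} we have $P\phi_{K,r}\ge\phi_{K,r}$, with equality on $K$. Hence $P^N\phi_{K,r}$ increases to a harmonic function $h_{K,r}\colon X\to[0,\infty]$. It equals $\phi_{K,r}$ on $K$ and vanishes off $\Anc(K)$. On $U=\Anc(K)\setminus K$ it is given by
\begin{equation}\label{green}
h_{K,r}|_U=\sum_{N\ge0}P_U^N\,\bigl((P\phi_{K,r})|_U\bigr),
\end{equation}
where $P_U$ is the principal submatrix of $P$ indexed by $U$. The operator in \eqref{green} is the Neumann series, possibly divergent, for the inverse of the infinite M-type matrix $I-P_U$.

\section{Main results}
Given $v$, let $w(j,(a,m))$ be the coefficient of $x^a$ in $(vB^m)_j$, and let $w=0$ at negative times. The restriction $w_m$ of $w$ to time $m$ has finite support, and
\begin{equation}\label{evolve}
w(s')=\sum_sw(s)\,b(s,s')\qquad\text{for }t(s')\ge1 .
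\end{equation}
We put $\langle w_m,f\rangle=\sum_{s\in\supp w_m}w(s)f(s)$, and we say that $v$ \emph{survives} on a set $E\subset X$ if $w$ is nonzero at infinitely many points of $E$.

\begin{definition}
Let $K$ be a sheet and $r\in(0,\infty)^d$. The pair $(K,r)$ is \emph{admissible} for $v$ if $v$ survives on $K$ and $h_{K,r}$ is finite on $\supp w_m$ for some $m\ge0$. In that case we set $h_{K,r}(v)=\langle w_m,h_{K,r}\rangle$.
\end{definition}

By harmonicity and \eqref{evolve}, finiteness persists for larger $m$, and the value does not depend on $m$. Indeed $h_{K,r}(v)=\lim_N\langle w_N,\phi_{K,r}\rangle$. For instance, if $G$ is strongly connected and $L_G=\Lambda$, then $X$ is a sheet and $h_{X,r}(v)=v(r)\xi(r)$.

\begin{theorem}\label{main}
Let $B\ge O$ be a square matrix of Laurent polynomials in $d$ variables, and let $v$ be a row vector of real Laurent polynomials. The following are equivalent.
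\begin{enumerate}
\item[(i)] $vB^m\ge0$ for some $m$, and hence for all large $m$.
\item[(ii)] $h_{K,r}(v)>0$ for every pair $(K,r)$ that is admissible for $v$.
\end{enumerate}
\end{theorem}

The proof rests on the next three lemmas. A point $s$ is called \emph{negative} if $w(s)<0$.

\begin{lemma}\label{minimal}
If no $vB^m$ is nonnegative, there is a sheet $K$ that contains infinitely many negative points, while every proper hereditary subset of $\Anc(K)$ contains only finitely many.
\end{lemma}
\begin{proof}
Call an infinite path negative if it starts at time $0$ and all its points are negative. There are finitely many negative points at each time, so the negative paths form a compact space in the product topology. By \eqref{evolve}, a negative point of positive time has a negative predecessor. K\"onig's lemma then shows that a hereditary set contains a negative path if and only if it contains infinitely many negative points.

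The hereditary sets with this property include $X$. By compactness, they include the intersection of any chain of such sets. By Zorn's lemma there is a minimal one, $D$. If $\gamma$ is a negative path in $D$, then $D=\Anc(\gamma)$ by minimality. Take the sheet given by Lemma \ref{walks}(iii).
\end{proof}

Until the end of the proof of Theorem \ref{main}, $K$ denotes such a sheet and $H$ its core. We put
\[
D=\Anc(K),\qquad U=D\setminus K,\qquad\Sigma=\{s\in K\mid w(s)\ne0\}.
\]
Then $v$ survives on $K$. Since $U$ is a proper hereditary subset of $D$, there is $m_0\ge0$ such that
\begin{equation}\label{source}
w(s)\ge0\qquad\text{for all }s\in U\text{ with }t(s)\ge m_0 .
\end{equation}
An infinite path $\gamma$ is called \emph{extinct} if $v$ does not survive on $\Anc(\gamma)$.

\begin{lemma}\label{dichotomy}
Either $h_{K,r}(v)\le0$ for some $r$ such that $(K,r)$ is admissible, or every point of $K$ is the origin of an extinct path contained in $K$.
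\end{lemma}
\begin{proof}
Fix $m\ge m_0$. Let $S=D\cap\supp w_m$, and let $\Omega$ be the set of points that can be reached from $S$, including $S$ itself. Every point of $D$ of time at least $m$ at which $w\ne0$ belongs to $\Omega$. In particular $K'=K\cap\Omega$ is not empty, and it contains points over every vertex of $H$.

Let $\mathcal H$ be the set of harmonic functions $h\colon\Omega\to[0,\infty)$ that vanish off $D$ and satisfy $\sum_S|w|h=1$. If a path of weight $b$ leads from $s$ to $s'$, then $h(s')\le h(s)/b$. So $\mathcal H$ is a compact convex set for pointwise convergence. By \eqref{evolve},
\begin{equation}\label{conserved}
\sum_{s\in\Omega,\ t(s)=N}w(s)h(s)=\sum_{s\in S}w(s)h(s)\qquad(h\in\mathcal H,\ N\ge m).
\end{equation}

Choose negative points $z_N\in K$ whose times tend to infinity, and let $f_N(s)$ be the total weight of the paths from $s$ to $z_N$. This function vanishes off $D$, is harmonic before time $t(z_N)$, and satisfies $\sum_Swf_N=w(z_N)<0$ for large $N$. After normalization, a subsequence converges to some $h\in\mathcal H$ with
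\begin{equation}\label{nonpos}
\sum_Swh\le0 .
\end{equation}
A continuous linear functional attains its minimum on $\mathcal H$ at an extreme point, so we may take $h$ extreme. A nonnegative harmonic function on $\Omega$ that vanishes on $S$ is zero. Hence every harmonic function between $0$ and $h$ is a multiple of $h$.

\emph{Case 1: $h>0$ everywhere on $K'$.} Let $f$ be supported on $K'$, with $0\le f\le h$ and $Pf=f$ on $K'$. Then $P^Nf$ increases to a harmonic function $\hat f\le h$, which agrees with $f$ on $K'$ by \eqref{noreturn}. So $\hat f$ is a multiple of $h$. An edge that leaves $K$ also leaves $D$, so this applies to $f=h\mathbf 1_{K'}$ and gives
\begin{equation}\label{recover}
h=\lim_NP^N(h\mathbf 1_{K'})\qquad\text{on }\Omega .
\end{equation}
Now take a closed walk in $H$ through all its vertices, with weight $b$ and displacement $\tau$. It lifts to a path from $s$ to $s+\tau$ for every $s\in K'$. So the same argument applies to $f(s)=b\,h(s+\tau)$, $s\in K'$, and yields $h(s+\tau)=\chi(\tau)h(s)$ on $K'$ for a constant $\chi(\tau)>0$.

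These vectors $\tau$ form a semigroup that generates $L_H$. Hence $\chi$ extends to a homomorphism $L_H\to(0,\infty)$. It extends further to $\Lambda$, because $(0,\infty)$ is divisible. Write $\chi(a,k)=r^a\lambda^{-k}$. On $K'$ we get $h(i,p)=\chi(p)\xi_i$ for a positive vector $\xi$, and harmonicity reads $B_H(r)\xi=\lambda\xi$. By the Perron--Frobenius theorem, $h=c\,\phi_{K,r}$ on $K'$ with $c>0$. By \eqref{recover}, $h=c\,h_{K,r}$ on $\Omega$. Since $h_{K,r}$ vanishes off $D$, the pair $(K,r)$ is admissible, and \eqref{nonpos} gives $h_{K,r}(v)\le0$.

\emph{Case 2: $h$ vanishes at a point of $K'$.} Let $E=\Anc\{h>0\}$. Then $E\subset D$ and $E\cap\Omega=\{h>0\}$, so $E\ne D$. Thus $w\ge0$ on $E$ at all large times. By \eqref{conserved} and \eqref{nonpos}, $w=0$ on $E\cap\Omega$ at all large times, so $v$ does not survive on $E$. Moreover, \eqref{nonpos} and $\sum_S|w|h=1$ provide a negative point $s_m\in S$ with $h(s_m)>0$. It lies in $K$ by \eqref{source}. By harmonicity there is an infinite path from $s_m$ along which $h>0$. This path is extinct. It lies in $D$, and hence in $K$ by \eqref{noreturn}.

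If Case 1 occurs for some $m$ we are done. Otherwise we have a point $s_m$ for each $m\ge m_0$. The hereditary set $\Anc\{s_m\mid m\ge m_0\}$ contains infinitely many negative points, so it equals $D$. Any point of $K$ can therefore be joined within $K$ to some $s_m$, and from there we follow an extinct path.
\end{proof}

For a linear form $\ell$ on $\Lambda$ and $s=(i,p)$ we write $\ell(s)=\ell(p)$.

\begin{lemma}\label{escape}
Suppose that every point of $K$ is the origin of an extinct path contained in $K$. Then there is a linear form $\ell\colon\Lambda\to\ZZ$ that vanishes on the displacement of some cycle of $H$, and such that $\{s\in\Sigma\mid\ell(s)\le N\}$ is finite for every $N$.
\end{lemma}
\begin{proof}
Write $C=C_H$ and $Y=Y_H$. We first find a cycle of $H$ whose displacement $\tau$ spans an extreme ray of $C$ and satisfies
\begin{equation}\label{slab}
\{s\in\Sigma\mid y(s)\in y_0+\RR\tau-C\}\ \text{ is finite for every }y_0\in Y .
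\end{equation}
Let $\gamma\subset K$ be an extinct path from a point $s$. By Lemma \ref{walks}(iii), $\Anc(\gamma)=\Anc(K_1)$ for a sheet $K_1$ containing a tail of $\gamma$. A segment of this tail projects to a cycle, which lies both in $H$ and in the core of $K_1$. If $\tau'$ is its displacement, $\Anc(\gamma)$ is invariant under translation by $\tau'$, so it contains $s+\NN\tau'$. By Lemma \ref{walks}(ii) it contains every $s'\in K$ with $y(s')\in y(s)-q+\RR\tau'-C$.

Choose a cycle whose displacement $\tau$ spans an extreme ray, with $\tau'-\ep\tau\in C$ for some $\ep>0$. Then $\RR\tau-C\subset\RR\tau'-C$, so the set in \eqref{slab} is finite for $y_0=y(s)-q$. Apply this to the points $s+k\eta$, $k\in\NN$, where $\eta\in L_H$ lies in the relative interior of $C$. The same cycle occurs for infinitely many $k$, and any $y_0\in Y$ lies in $y(s)+k\eta-q-C$ for large $k$. This proves \eqref{slab}.

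Next we show that there is a bounded set $Y_0\subset Y$ with
\begin{equation}\label{confine}
y(\Sigma)\subset Y_0+\RR\tau+C .
\end{equation}
It is enough to consider $s\in\Sigma$ with $t(s)\ge m_0$. From $s$, follow fewer than $n$ edges of $H$ to reach the chosen cycle, and then go round it forever. Along this path $y-y(s)$ stays within a distance of $\RR\tau$ that is bounded independently of $s$. By \eqref{slab} the path contains a point $s'$ with $w(s')=0$.

Use \eqref{evolve} to express $w(s')$ through the values of $w$ at time $t(s)$. The term coming from $s$ is not zero, so some term is negative. Going back along negative predecessors, we find a negative point $u\preceq s'$ of time $m_0$. It lies in $K$ by \eqref{source}, and there are finitely many possibilities for it. Lemma \ref{walks}(ii) gives $y(s')\in y(u)-q+C$, and \eqref{confine} follows.

Finally choose an integer form $\ell$ with $\ell(\tau)=0$ and $\ell>0$ on $C\setminus\RR\tau$. The difference $\ell(s)-\ell(y(s))$ is bounded on $K$. So, by \eqref{confine}, the points $y(s)$ with $s\in\Sigma$ and $\ell(s)\le N$ lie within a bounded distance of $\RR\tau$. By \eqref{slab} there are finitely many such $s$.
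\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i)$\Rightarrow$(ii) Given an admissible pair, choose a large $m$ such that $w_m\ge0$ and $w_m$ is nonzero somewhere on its sheet. The corresponding harmonic function is nonnegative, and positive on the sheet, so its value at $v$ is positive.

(ii)$\Rightarrow$(i) Suppose that (ii) holds and (i) fails, and take $K$ as in Lemma \ref{minimal}. By Lemma \ref{dichotomy}, the hypothesis of Lemma \ref{escape} is satisfied. Let $\ell(a,m)=\alpha\cdot a+\alpha_0m$ be the form it provides. We shall find an admissible pair $(K,r)$ with $h_{K,r}(v)=0$.

For $s'\in K$ with $t(s')>m_0$ consider the mass that enters $K$ at $s'$,
\[
g(s')=\sum_{s\in U}w(s)b(s,s')=w(s')-\sum_{s\in K}w(s)b(s,s').
\]
By \eqref{source}, $g\ge0$ and no cancellation occurs in $U$ after time $m_0$. Thus $g(s')>0$ exactly when $s'$ is the end of a path that starts at a point of $U\cap\supp w_{m_0}$ and whose last edge is not in $H$. By Theorem \ref{known}.1, the support of $g$ is semilinear over each vertex.

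The second expression for $g$ shows that each point of $\supp g$ lies in $\Sigma$ or has a predecessor in $\Sigma$. So only finitely many points of $\supp g$ have $\ell\le N$, for every $N$. If $p+\NN u_1+\dots+\NN u_l$ is one of the pieces of $\supp g$, with all $u_j\ne0$, it follows that $\ell(u_j)>0$ for all $j$. Hence there are $\ep>0$ and an integer $c$ such that
\begin{equation}\label{linear}
\ell(s)\ge\ep\,t(s)-c\qquad\text{on }\supp g .
\end{equation}

For $z>0$ put $r=(z^{\alpha_1},\dots,z^{\alpha_d})$ and $\mu(z)=z^{\alpha_0}\beta_H(r)$. For $s\in K$ over the vertex $i$ we have
\[
\phi_{K,r}(s)=z^{\ell(s)}\mu(z)^{-t(s)}\xi_i .
\]
The number $\mu(z)$ is the Perron root of $z^{\alpha_0}B_H(r)$. In that matrix the cycle on whose displacement $\ell$ vanishes has a weight independent of $z$. So $\mu$ is bounded below by a positive constant. Thus $1/\mu$ and $\xi$ are bounded semialgebraic functions of $z$. We replace $\ell$ by a positive multiple, which amounts to replacing $z$ by a power of $z$, and adjust $\ep$ and $c$ accordingly. By Puiseux's theorem we may then assume that $1/\mu$ and $\xi$ extend holomorphically to a neighbourhood of $z=0$.

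Each function $F_m(z)=\langle w_m,\phi_{K,r}\rangle$ is now meromorphic at $0$. Its order there is at least the minimum of $\ell$ on the points of $\Sigma$ of time $m$, which tends to $+\infty$ by Lemma \ref{escape}. Since $P\phi_{K,r}=\phi_{K,r}$ on $K$, for $m>m_0$ we have
\[
F_m-F_{m-1}=\sum_{s\in K,\ t(s)=m}g(s)\phi_{K,r}(s).
\]
The total mass of $g$ at time $m$ grows at most exponentially. So \eqref{linear} gives $|F_m(z)-F_{m-1}(z)|\le c_1^m|z|^{\ep m-c}$ for a constant $c_1$ and all small complex $z\ne0$. Therefore the holomorphic functions $z^c(F_m-F_{m_0})$ converge uniformly on a disc around $0$. The limit $F=\lim F_m$ is meromorphic at $0$, and its Laurent coefficients are the limits of those of $F_m$. These limits are all zero, so $F=0$.

Fix a small $z>0$. By \eqref{green} and \eqref{source},
\[
\sum_{s\in U\cap\,\supp w_{m_0}}w(s)h_{K,r}(s)=\sum_{m>m_0}\bigl(F_m(z)-F_{m-1}(z)\bigr)<\infty ,
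\]
where every $w(s)$ on the left is positive. Hence $h_{K,r}$ is finite on $\supp w_{m_0}$, and $(K,r)$ is admissible. But $h_{K,r}(v)=F(z)=0$, contrary to (ii).
\end{proof}

\subsection{Deciding the criterion}
To evaluate \eqref{green} we need to know when the series converges. In at most two dimensions the recurrence of random walks excludes the borderline cases.

Consider a finite directed graph whose edges carry weights $c_e>0$ and labels $\eta_e\in\ZZ^k$, and fix two vertices $i,j$. Let $Z\in[0,\infty]$ be the total weight of the walks from $i$ to $j$ with total label zero. Call a set of edges \emph{feasible} if it is the set of edges used by one of these walks. For a set $E$ of edges, let $M_E(\zeta)$ be the matrix to which each $e\in E$ contributes the term $c_e\zeta^{\eta_e}$.

\begin{lemma}\label{recurrence}
Let $k\le2$. Then $Z<\infty$ if and only if for every feasible $E$ there is $u_E\in(0,\infty)^k$ with $\rho(M_E(u_E))<1$. In that case, multiplying $u_E$ and $\zeta$ coordinatewise,
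\begin{equation}\label{integral}
Z=\sum_{E\text{ feasible}}\ \sum_{E'\subset E}(-1)^{|E\setminus E'|}\int_{\zeta\in\TT^k}\bigl((I-M_{E'}(u_E\zeta))^{-1}\bigr)_{ij}.
\end{equation}
\end{lemma}
\begin{proof}
If the points $u_E$ exist, the Neumann series in \eqref{integral} converge uniformly. Each integral is then the total weight of the walks of label zero with edges in $E'$. The formula follows by inclusion and exclusion.

Conversely, let $E$ be feasible with $\rho(M_E(u))\ge1$ for all $u\in(0,\infty)^k$. Let $E'\subset E$ be minimal among the sets satisfying this inequality for all $u$. We claim that $\psi(\nu)=\log\rho(M_{E'}(e^\nu))$ attains its minimum on $\RR^k$.

Suppose that $\nu'\cdot\eta\le0$ for the labels $\eta$ of all the cycles of $E'$, with at least one strict inequality. Let $E''$ be the union of the cycles for which equality holds. As in Lemma \ref{walks}(iv), equality holds for every cycle of $E''$, so $E''\ne E'$. Expanding in cycles, we see that the characteristic polynomial of $M_{E'}(e^{\nu+N\nu'})$ tends to that of $M_{E''}(e^\nu)$ as $N\to\infty$. This contradicts the minimality of $E'$. Hence in every direction either all the cycle weights are constant, or one of them grows exponentially. So $\psi$ is constant along a subspace and tends to infinity on the quotient, which proves the claim.

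Let $\nu$ be a minimum point and $\mu=e^{\psi(\nu)}\ge1$. The function $\psi$ is the maximum of the smooth functions $\psi_l$ attached in the same way to the strong components of $E'$. So $0$ is a convex combination of the gradients $\nabla\psi_l(\nu)$ for which $\psi_l(\nu)=\psi(\nu)$. On each of these components, with right Perron vector $\xi$, give an edge $e$ from $a$ to $a'$ the probability $c_e\exp(\nu\cdot\eta_e)\,\xi_{a'}/(\mu\xi_a)$. This defines an irreducible Markov chain whose stationary mean label is $\nabla\psi_l(\nu)$. Fix a vertex $i_l$ of the component. The label of an excursion from $i_l$ has finite variance, and its mean is a positive multiple of $\nabla\psi_l(\nu)$. A suitable mixture of these laws therefore has mean zero, and Theorem \ref{known}.2 applies to it.

For a tuple $\mathbf n=(n_l)$, let $p_{\mathbf n}$ be the probability that independent excursions, $n_l$ of them in the $l$-th chain, have total label zero. Multinomial probabilities are at most $1$, so $\sum_{\mathbf n}p_{\mathbf n}=\infty$. For a tuple of closed walks at the vertices $i_l$ with total label zero, the product of the weights is at least the product of the probabilities, because $\mu\ge1$. Insert such tuples at fixed places in a walk witnessing the feasibility of $E$. The components have disjoint edges, so different tuples give different walks. Thus $Z=\infty$.
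\end{proof}

\begin{theorem}\label{decide}
There is an algorithm which, given $B\ge O$ and $v$ with rational coefficients in $d\le2$ variables, decides whether $vB^m\ge0$ for some $m$.
\end{theorem}
\begin{proof}
We compute $vB,vB^2,\dots$ and stop if one of them is nonnegative. In parallel we run through all sheets $K$ and integers $m\ge0$, and stop if both of the following hold:
\begin{enumerate}
\item[(a)] $v$ survives on $K$;
\item[(b)] for some $r$, $h_{K,r}$ is finite on $\supp w_m$ and $\langle w_m,h_{K,r}\rangle\le0$.
\end{enumerate}
By Theorem \ref{main} exactly one of the two processes stops. It remains to decide (a) and (b).

(a) Multiplying $B$ and $v$ by monomials, we may assume that no exponent is negative. Over each vertex, $w$ and the indicator function of $K$ on $\NN^{d+1}$ have rational generating series. By Theorem \ref{known}.3 we can compute a recurrence $\sum_{j=0}^Jq_j(N)a_{N+j}=0$, with polynomial coefficients and $q_0q_J\ne0$, for the sequence
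\[
a_N=\sum_{s\in K,\ t(s)=N}w(s)^2 .
\]
Beyond the integer zeros of $q_0q_J$ the recurrence can be run in both directions. So $a_N$ is eventually zero if and only if the first $J$ terms in that range are zero.

(b) Let $H$ be the core of $K$, and write $\Lambda/L_H\cong\ZZ^k\times T$ with $T$ finite. Then $k=d+1-\operatorname{rank}L_H\le2$. Let $\chi(a,N)=r^a\beta_H(r)^{-N}$, and multiply the weight of each edge $e$ by $\chi(\delta_e)$. For $s=(i,p)\notin K$, formula \eqref{green} says that $h_{K,r}(s)/\chi(p)$ is a sum over the walks from $i$ that end, with an edge not in $H$, at a vertex $j$ of $H$, and whose displacement lies in $p_j-p+L_H$. Each walk counts with its new weight times $\xi_j(r)$.

Record the $T$-component of the displacement in the vertices, and add a terminal vertex to receive copies of the last edges, with suitably shifted labels. The sum becomes a number $Z$ as in Lemma \ref{recurrence}. The graph and its labels do not depend on $r$, the weights are semialgebraic functions of $r$, and the feasible sets can be computed by Theorem \ref{known}.1.

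If $k\le1$, each integral in \eqref{integral} is either a rational expression in the weights, or the sum of the residues of a rational function in the unit disc. So it is semialgebraic in $r$ and $u_E$. Then (b) is a first order sentence over the real field, and it is decidable.

If $k=2$, then $L_H$ has rank one, say $L_H\subset\RR(\bar a,1)$. For $(i,(a,N))\in K$ the vector $a-N\bar a$ depends only on $i$. So $\phi_{K,r}$ has the form $\lambda^{-N}\xi'_i$ on $K$, and by the Perron--Frobenius theorem it is a positive multiple of $\phi_{K,(1,1)}$. We may therefore take $r=(1,1)$, and all the weights are algebraic. Finiteness is decidable by Lemma \ref{recurrence}. If it holds, we choose the points $u_E$ rational.

In each integral of \eqref{integral}, integration in $\zeta_2$ by residues gives a computable algebraic function $f(\zeta_1)$, holomorphic near the unit circle. The integral equals $(2\pi\mathrm i)^{-1}\oint f(\zeta_1)\,d\zeta_1/\zeta_1$. The points of $K$ contribute algebraic numbers to $\langle w_m,h_{K,r}\rangle$, and $2\pi\mathrm i$ is itself a $1$-period. Hence $2\pi\mathrm i\,\langle w_m,h_{K,r}\rangle$ is an explicit $\overline\QQ$-linear combination of $1$-periods. By Theorem \ref{known}.4 we can decide whether it is zero. If it is not, numerical approximation gives the sign of $\langle w_m,h_{K,r}\rangle$.
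\end{proof}

The next result shows that such integrals cannot be avoided.

\begin{theorem}\label{hard}
Let $p,q$ be Laurent polynomials in $d$ variables with rational coefficients, and suppose that $q$ has no zeros on $\TT^d$. One can compute $B\ge O$ and $v$, with rational coefficients and in the same variables, such that $vB^m\ge0$ for some $m$ if and only if $\int_{\TT^d}p/q>0$. The vector $v$ has exactly one negative coefficient.
\end{theorem}
\begin{proof}
The Fourier coefficients of $1/q$ are real and absolutely summable. By enumeration we can thus find a rational Laurent polynomial $q'$ such that the absolute values of the coefficients of $g=1-qq'$ have sum less than one. With $f=pq'$ we get $\int p/q=\sum_m\CT(fg^m)$. Write $f=f_+-f_-$ and $g=g_+-g_-$ by separating the signs, and put
\[
(a_m,b_m)=(f_+,f_-)\begin{pmatrix}g_+&g_-\\g_-&g_+\end{pmatrix}^m .
\]
Then $a_m-b_m=fg^m$, and $c=\sum_mb_m(1,\dots,1)$ is a computable rational number.

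The graph of $B$ has two vertices $\oplus,\ominus$ carrying this $2\times2$ matrix, vertices $(j,\pm1)$ for $1\le j\le d$, and two more vertices $\circ,\star$. Its remaining edges are the following:
\begin{itemize}
\item edges with term $x_j^{\pm1}$ into $(j,\pm1)$, coming from $\ominus$, from $(j,\pm1)$ itself, and from all the vertices $(j',1)$ and $(j',-1)$ with $j'<j$;
\item a loop with term $\frac12$ at $\circ$;
\item edges with term $1$ into $\star$, coming from every vertex except $\ominus$, including $\star$ itself.
\end{itemize}
Among the walks that go from $\ominus$ through vertices $(j,\pm1)$ only, and stop on reaching $\star$, exactly one has term $x^a$ for each $a\ne0$, and none has term $1$.

Let $v$ have the entries $f_+,f_-,1,-c-2$ at $\oplus,\ominus,\circ,\star$, and zero elsewhere. The only coefficient of $vB^m$ that can be negative is the constant term at $\star$. Because of $\circ$ it increases strictly with $m$, and its limit is
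\[
-c-2+2+\sum_m\CT(a_m)+\sum_m\bigl(b_m(1,\dots,1)-\CT(b_m)\bigr)=\int_{\TT^d}p/q .
\]
So it becomes nonnegative if and only if the integral is positive.
\end{proof}

\section{Consequences}\label{sec:cons}

\subsection{Power nonnegative and eventually nonnegative matrices}
Here we allow complex coefficients, as in \cite{TCD}. Real and imaginary parts are taken coefficientwise.

\begin{corollary}\label{relation}
Let $A$ be a matrix of complex Laurent polynomials such that $B=A^k\ge O$ for some $k\ge1$.
\begin{enumerate}
\item[(i)] $A$ is eventually nonnegative if and only if $(\Im A)B^n=O$ and every row of $\Re A$ satisfies condition (ii) of Theorem \ref{main} with respect to $B$.
\item[(ii)] If $d\le2$ and the coefficients lie in $\QQ(\mathrm i)$, the set $\{m\ge1\mid A^m\ge O\}$ can be computed from $A$, as a finite union of arithmetic progressions.
\end{enumerate}
\end{corollary}
\begin{proof}
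The left kernels of the powers of $B$ are constant from the $n$-th on. Hence $A^jB^m\ge O$ for some $m$ if and only if $(\Im A^j)B^n=O$ and $(\Re A^j)B^m\ge O$ for some $m$. For (i), note that the exponents of the nonnegative powers form a semigroup, and that $k$ and $1+km$ are coprime. As in \cite{TCD}, it follows that $A$ is eventually nonnegative if and only if $AB^m\ge O$ for some $m$. Now apply Theorem \ref{main}. For (ii), find $k$ by search. For each $j=1,\dots,k$, use Theorem \ref{decide} to decide whether $A^{j+km}\ge O$ for some $m\ge0$, and if so search for the least such $m$. All larger values of $m$ then work as well.
\end{proof}

For the following class Theorem \ref{main} characterizes power nonnegativity itself.

\begin{corollary}\label{nilp}
Let $A=B+N$ be real, with $B\ge O$, $N$ nilpotent and $BN=O$. The following are equivalent: $A$ is power nonnegative; $A$ is eventually nonnegative; every row of $A^n$ satisfies condition (ii) of Theorem \ref{main} with respect to $B$. For rational coefficients and $d\le2$ these properties are decidable.
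\end{corollary}
\begin{proof}
For $m\ge n$ we have $A^m=\sum_{j<n}N^jB^{m-j}=A^nB^{m-n}$. Apply Theorems \ref{main} and \ref{decide}.
\end{proof}

\subsection{The case of irreducible matrices}
For constant matrices, an irreducible nonnegative power is what makes the spectral theory of \cite{TCD} work. For Laurent polynomials, irreducibility can be imposed at the price of one more variable, without changing the set of nonnegative powers.

\begin{lemma}\label{irred}
Let $A$ be real, and let $|A_{ij}|$ be obtained from $A_{ij}$ by taking the absolute values of the coefficients. Let $R\ne0$ satisfy $R\ge4\sum_{i,j}|A_{ij}|$. With a new variable $x_0$ and the column vector $e$ of all ones, put
\[
A'=\begin{pmatrix}A&x_0e\\x_0e^{\mathsf T}&R\end{pmatrix}.
\]
Then $(A')^m\ge O$ if and only if $A^m\ge O$. In that case, for $m\ge2$, no entry of $(A')^m$ is zero.
\end{lemma}
\begin{proof}
We work with formal power series in $z$. Let $Z=zR$, $T=(I-zA)^{-1}$ and $\sigma=e^{\mathsf T}Te$. Taking a Schur complement gives
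\[
(I-zA')^{-1}=\begin{pmatrix}T&0\\0&0\end{pmatrix}+\frac1{1-Z}\begin{pmatrix}zx_0Te\\1\end{pmatrix}\begin{pmatrix}zx_0e^{\mathsf T}T&1\end{pmatrix}\sum_{l\ge0}\Bigl(\frac{z^2x_0^2\,\sigma}{1-Z}\Bigr)^l .
\]
We have $\sum_{i,j}|(T-I)_{ij}|\le(1-Z/4)^{-1}-1$. So each of $\sigma$, $(Te)_i$, $(e^{\mathsf T}T)_j$ and $(Te)_i(e^{\mathsf T}T)_j$ is coefficientwise at least $2-(1-Z/4)^{-2}$. The product of this series with $(1-Z)^{-1}$ is a power series in $Z$ whose coefficients are at least $2-16/9>0$. Hence the second summand is nonnegative, and each of its entries is nonzero in every degree $m\ge2$ in $z$. Its upper left block is divisible by $x_0$, which does not occur in $T$.
\end{proof}

Applied to Example \ref{gamma}, with one $R$ for all $\theta\le2$, the lemma gives a family of irreducible matrices of order three, in three variables, whose threshold for power nonnegativity is $\Gamma(1/4)^2/(2\pi^{3/2})$. More generally we have the following.

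\begin{corollary}
Suppose that power nonnegativity is decidable for matrices with rational coefficients in $d$ variables, or for irreducible ones in $d+1$ variables. Then the sign of $\int_{\TT^d}p/q$ is computable for all $p,q$ as in Theorem \ref{hard}. It suffices to assume decidability for matrices with a single negative coefficient.
\end{corollary}
\begin{proof}
With $B$ and $v$ from Theorem \ref{hard}, let $A=\left(\begin{smallmatrix}0&v\\0&B\end{smallmatrix}\right)$. Then $A^{m+1}\ge O$ if and only if $vB^m\ge0$. So $A$, and likewise $A'$, is power nonnegative if and only if the integral is positive. Apply this to $p$ and to $-p$.
\end{proof}

\subsection{The case of order one}
Finally we explain how Theorem \ref{main} contains the known scalar result. Let $p\ge0$ be a nonzero Laurent polynomial with set of exponents $S$. Let $F$ be a nonempty face of the convex hull of $S$, possibly the whole of it, and put $S_F=S\cap F$. Order the cosets in $\ZZ^d$ of the group generated by $S_F-S_F$, by declaring $c\le c'$ if $c'$ is obtained from $c$ by adding elements of $S-S_F$. Let $f_c$ be the sum of the terms of $f$ with exponent in $c$.

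\begin{corollary}[Handelman \cite{H85,H86}]
For a real Laurent polynomial $f$, one has $fp^m\ge0$ for some $m$ if and only if $f_c>0$ on $(0,\infty)^d$ for every face $F$ and every $c$ that is minimal among the cosets with $f_c\ne0$.
\end{corollary}
\begin{proof}
By Lemma \ref{walks}(iv) the cores correspond to the faces $F$, and their sheets to the cosets $c$, which are their sections at time zero. If $f_{c'}=0$ for all $c'\le c$, then $w$ vanishes on the sheet of $c$. If $c$ is minimal, then $w_m$ is given on its sheet by $f_cp_F^m$, where $p_F$ is the part of $p$ supported on $F$. In that case every $r$ is admissible and the functional equals $f_c(r)$. In the remaining case there is a minimal $c'<c$, whose sheet meets every $\supp w_m$. A path can stay in that sheet for any number of steps before leaving it, and each such number makes the same positive contribution to \eqref{green}. So the series diverges and no $r$ is admissible.
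\end{proof}

This divergence explains why the series \eqref{green} does not appear for order one. For matrices it can converge, and by Theorem \ref{hard} its value matters.

\end{document}
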